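# Suppressed Fluctuations and the Slowest States of an Imaginary White-Noise Potential in One and Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading logarithmic order, the number $N(x)$ per unit volume of eigenvalues of $-\Delta+iV$ with real part below $x$, at the left edge of the spectrum. Here $V$ is Gaussian white noise of any fixed strength $\gamma$, and the thermodynamic limit is taken with Dirichlet conditions. In one dimension, $\ln N\sim-\pi\gamma/(4x^{3/2})$ as $x\downarrow0$. In two dimensions, after the divergent self-energy is subtracted, the tail is doubly exponential as $x\to-\infty$. The exact constants come from the sharp Nash and logarithmic Sobolev inequalities. We also obtain the long-time law of the mean-square propagator and the slowest decay rate of a large sample.

---

Diffusion in a random imaginary potential appears in several parts of classical physics. It describes the transverse magnetization of spins moving through an inhomogeneous field [1]. In one dimension it governs each Fourier mode of a passive scalar in a randomly layered shear flow [2]. Its averaged propagator is the partition function of a self-repelling polymer [3]. A mode with eigenvalue $\epsilon=x+iy$ decays at the rate $x$, so whatever survives for a long time in a given sample is carried by the states of smallest $x$.

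The bulk of the spectrum was studied in the mean field approximation by Izyumov and Simons [4]. They then introduced an optimal fluctuation method for the rare states of large $|y|$ [5], and a related field theory was developed in Ref. [6]. Ref. [5] also points to a second family of rare states, at small $x$. It attributes them to regions nearly free of disorder and notes that its method does not reach them. Silvestrov [7] studied these states on a strongly disordered lattice and argued that they have no classical instanton. His heuristic estimate is $\ln N\asymp-x^{-d/2}\ln(1/x)$, with $x$ measured from the band edge. Rigorous tails are known for *real* white noise [8], where the min-max principle applies, and there are bounds on dissipation by rough shear flows in a fixed periodic domain [9]. We know of no earlier determination of the small-$x$ tail for imaginary white noise. The purpose of this paper is to find it in dimensions $d=1$ and $d=2$.

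The operator is
$$\hat H=-\Delta+iV(r),\qquad \mathbb E\,V(r)V(r')=\gamma\,\delta(r-r'),\tag{1}$$
with $V$ real, centered and Gaussian. To define it, fix a smooth radial $\varrho\ge0$ of unit integral, supported in the unit ball, with Fourier transform $\tilde\varrho$. Put $\varrho_K=K^d\varrho(K\,\cdot)$, $V_K=V*\varrho_K$ and
$$\hat H_K=-\Delta+iV_K-c_K,\qquad c_K=\begin{cases}0,&d=1,\\ \frac{\gamma}{2\pi}\ln(\kappa K/\sqrt\gamma),&d=2.\end{cases}$$
Writing $\int_k=\int d^dk/(2\pi)^d$, we fix $\kappa$ by $\int_k\tilde\varrho^2/(k^2+\delta^2)=\frac1{2\pi}\ln(\kappa/\delta)+O(\delta)$. Thus in two dimensions we subtract the second-order self-energy at energy $-\gamma$. Another convention would only translate $x$. We show below that on a cube $D$ with Dirichlet conditions, $\hat H_K$ converges as $K\to\infty$ to an operator $\hat H_D$ with discrete spectrum. Define
$$J(x)=\frac{\pi\gamma}{4x^{3/2}}\quad(d=1),\qquad J(x)=\frac{\pi e^2}{2}\,e^{-4\pi x/\gamma}\quad(d=2).\tag{2}$$

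**Theorem.** *Let $d\in\{1,2\}$ and fix $\gamma>0$. Let $D$ be a cube of side $L$, and let $\epsilon_j$ be the eigenvalues of $\hat H_D$, counted with algebraic multiplicity.*

*(a) There is a nondecreasing right-continuous function $N$ such that $L^{-d}\,\mathbb E\,\#\{j:\mathrm{Re}\,\epsilon_j\le x\}\to N(x)$ as $L\to\infty$ at its continuity points. As $x\downarrow0$ for $d=1$, and as $x\to-\infty$ for $d=2$,*
$$\ln N(x)=-(1+o(1))\,J(x).$$

*(b) The limit $S(t)=\lim_{L\to\infty}L^{-d}\,\mathbb E\iint|e^{-t\hat H_D}(r,r')|^2\,dr\,dr'$ exists for $t>0$. As $t\to\infty$,*
$$\ln S(t)=\begin{cases}-5(\pi\gamma)^{2/5}(t/6)^{3/5}+o(t^{3/5}),&d=1,\\[3pt] \dfrac{\gamma t}{2\pi}\ln\dfrac{\gamma t}{\pi^2e^3}+o(t),&d=2.\end{cases}$$

*(c) As $L\to\infty$, the slowest rate $x_{\min}=\min_j\mathrm{Re}\,\epsilon_j$ satisfies $J(x_{\min})/(d\ln L)\to1$ in probability. That is,*
$$x_{\min}\sim\Big(\frac{\pi\gamma}{4\ln L}\Big)^{2/3}\quad(d=1),\qquad x_{\min}=-\frac\gamma{4\pi}\ln\frac{4\ln L}{\pi e^2}+o(1)\quad(d=2).$$

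The growth of $S$ in two dimensions is measured relative to the divergent uniform damping $c_K$, which has been factored out.

We first describe the mechanism. By a change of units, set $\gamma=1$. The noise dresses a smooth envelope $\psi$ with a rapidly varying correction $i\psi\Delta^{-1}V$. The gradient energy of this correction acts on $\psi$ as a *real* potential $u$, as is familiar in homogenization [10]. A well in $u$ is made by reducing the variance of the noise. If the variance of the mode $k$ is multiplied by $k^2/(k^2+2s)$, then $u=F'(s)$, and the relative entropy per unit volume is $I(u)=\sup_{s\ge0}[F(s)-su]$. Here
$$\begin{aligned}F(s)&=\sqrt{s/2},&I(u)&=\frac1{8u}&&(d=1),\\ F(s)&=\frac{s}{4\pi}(1-\ln2s),\quad&I(u)&=\frac{e^{-4\pi u}}{8\pi}\quad&&(d=2).\end{aligned}$$
One is led to minimize $\int I(u)$ over all wells with a prescribed ground state energy.

Two classical inequalities solve this problem. For real $\psi$ with $\int\psi^2=1$, the sharp Nash inequality on $\mathbb R$ [11] and the logarithmic Sobolev inequality on $\mathbb R^2$ [12] state that
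$$\Big(\int|\psi|\Big)^4\int\psi'^2\ge\frac{16\pi^2}{27},\qquad 4\pi\int|\nabla\psi|^2-\int\psi^2\ln\psi^2\ge\ln(4\pi^2e^2).$$
With $\tau=-J'(1)$, they give
$$\tau\Big(\int|\nabla\psi|^2-1\Big)+\int F(\tau\psi^2)\ge J(1).\tag{3}$$
Indeed, for $d=1$ we have $\tau=3\pi/8$. With $w=3\int\psi'^2$, the left side is at least $\frac\pi8(w+4w^{-1/4}-3)\ge\frac\pi4$. For $d=2$ we have $\tau=2\pi^2e^{2-4\pi}$, and the left side is at least $\tau/4\pi=J(1)$.

In the other direction, consider the wells
$$u_E(r)=\frac{E}{2\cos^2(\sqrt E\,r/2)}\quad(d=1),\qquad u_E(r)=E-\frac1{2\pi}+\frac{|r|^2}{16\pi^2}\quad(d=2),\tag{4}$$
the first being $+\infty$ for $|r|\ge\pi/\sqrt E$. Their ground states are $\cos^2(\sqrt E\,r/2)$ and $e^{-|r|^2/8\pi}$. In both cases the ground state energy is $E$, and $\int I(u_E)=J(E)$.

To turn this picture into a proof, we construct the operator, show that no configuration does better than (3), and realize the wells (4). Finally we show that the resulting eigenvalues survive in an arbitrarily large sample, which is not automatic for a non-normal operator.

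Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\|\cdot\|_p$ for the Schatten (quasi)norm. The norms of $H^1_0$ and of its dual are $\|\cdot\|_+$ and $\|\cdot\|_-$. The *form norm* of an operator is its norm as a map from $H_0^1$ to the dual. For $d\le2$, on $\mathbb R^d$ or on a unit cube, Sobolev embedding gives
$$\|\phi\phi'\|_{H^{1/4}}+\|\nabla(\phi\phi')\|_{L^{4/3}}\le C\|\phi\|_{H^1}\|\phi'\|_{H^1}.\tag{5}$$

We begin by removing the shortest scales with an imaginary version of the exponential transformation of Hairer and Labbé [13]. For smooth real $X$,
$$e^{iX}(-\Delta+i\Delta X)e^{iX}=-\nabla\cdot e^{2iX}\nabla+e^{2iX}|\nabla X|^2.\tag{6}$$
For later use, we allow $1\le\gamma\le K^{1/70}$ in this step. Given $K'>K$, put
$$X=\Delta^{-1}(V_{K'}-V_K),\qquad Y=|\nabla X|^2-2XV_K-c_{K'}+c_K,$$
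with $\Delta^{-1}$ the Fourier multiplier. Then $e^{iX}(\hat H_{K'}-z)e^{iX}$ equals
$$\mathcal A(z)=-\nabla\cdot e^{2iX}\nabla+e^{2iX}\big[Y+(i+2X)V_K-c_K-z\big].$$
Set
$$\nu=K^{1/50},\qquad\zeta=z+c_K+1,\qquad\Sigma=\{z:\mathrm{Re}\,\zeta\le|\mathrm{Im}\,\zeta|/4\nu\}.$$
For a unit cube $a$, let $\mathcal N_a$ be the supremum of $|\int_aV_Kgg'|$ over $g,g'$ in the unit ball of $H^1(a)$.

**Lemma 1.** *Let $K\ge K_0$, a large constant, and let $D$ be a cube of side $L\ge1$. As $K'\to\infty$, $X$ and $Y$ converge in probability, locally in $C^{1/2}$ and $H^{-1/4}$ respectively. From now on $X$, $Y$ and $\mathcal A$ denote the limits. Let $\Omega_K$ be the event that on every unit lattice cube $a$ meeting $D$,*
$$|X|\le K^{-3/4},\quad\|X\|_{C^{1/2}}\le1,\quad|V_K|\le K^{5/4},\quad\|Y\|_{H^{-1/4}}\le K^{-1/8},\quad\mathcal N_a\le\nu.$$
*Then $\mathbb P(\Omega_K^c)\le CL^de^{-c\nu^2/\gamma}$. On $\Omega_K$,*
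$$\mathcal A(z)=\hat H_K-z+\mathcal E-\zeta(e^{2iX}-1),\tag{7}$$
*where $\mathcal E$ has form norm at most $CK^{-1/8}$. Moreover, for $z\in\Sigma$ and $\phi\in H^1_0(D)$,*
$$|\langle\phi,\mathcal A(z)\phi\rangle|\ge\tfrac14\|\phi\|_+^2+\frac{|\zeta|}{16\nu}\|\phi\|^2.\tag{8}$$

*Proof.* The multiplier taking $V$ to $X$ is bounded by $C(K+|k|)^{-2}$, uniformly in $K'$. Hence
$$\mathbb EX^2\le C\gamma K^{-2},\qquad\mathbb E|X(r)-X(r')|^2\le C\gamma K^{-1/2}|r-r'|^{3/2}.$$
Also $\mathbb EV_K^2\le C\gamma K^2$ and $\mathbb E|\nabla V_K|^2\le C\gamma K^4$. By chaining and Gaussian concentration [14], the first three conditions fail on $a$ with probability at most $Ce^{-cK^{1/2}/\gamma}$.

Next,
$$\mathbb EY=\gamma\int_k\frac{\tilde\varrho(k/K')^2-\tilde\varrho(k/K)^2}{k^2}-c_{K'}+c_K.$$
This vanishes for $d=2$, by Frullani's integral, and is $O(\gamma/K)$ for $d=1$. The rest of $Y$ lies in the second Wiener chaos, with Fourier kernel bounded by $C(K+|k|)^{-1}(K+|k'|)^{-1}$. Therefore
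$$\mathbb E\|Y-\mathbb EY\|^2_{H^{-1/4}(a)}\le C\gamma^2\int_k\int_{k'}\frac{|k+k'|^{-1/2}}{(K+|k|)^2(K+|k'|)^2}\le C\gamma^2K^{-1/2}.$$
The second chaos has exponential tails [14], so the fourth condition fails with probability at most $Ce^{-cK^{1/8}/\gamma}$. Dominated convergence in these estimates gives the limits $K'\to\infty$.

Extending $g,g'$ to $\mathbb R^d$ shows that $\mathcal N_a\le C\|(1-\Delta)^{-1/2}1_aV_K(1-\Delta)^{-1/2}\|_2$. The Green function of $1-\Delta$ is at most logarithmically singular, so $\mathbb E\mathcal N_a^2\le C\gamma\ln^2K$. Since $\|gg'\|\le C$, concentration gives, for all $\gamma>0$ and $K\ge2$,
$$\mathbb P\big(\mathcal N_a>\sqrt\gamma\,(C\ln K+s)\big)\le e^{-cs^2}.\tag{9}$$
This completes the estimate of $\mathbb P(\Omega_K^c)$.

Equation (7) holds with
$$\mathcal E=-\nabla\cdot(e^{2iX}-1)\nabla+(e^{2iX}-1)+e^{2iX}Y+[e^{2iX}(i+2X)-i]V_K.$$
The last bracket is $O(X^2)$, and $e^{2iX}$ multiplies $H^{1/4}(a)$ boundedly. The bound on $\mathcal E$ follows from (5) by summing over $a$. Finally, let $\omega=1+i\,\mathrm{sgn}(\mathrm{Im}\,z)/2\nu$. Then
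$$\mathrm{Re}\,\omega\langle\phi,(\hat H_K-z)\phi\rangle\ge\tfrac12\|\phi\|_+^2+\big(|\mathrm{Im}\,\zeta|/2\nu-\mathrm{Re}\,\zeta\big)\|\phi\|^2.$$
On $\Sigma$ the last coefficient is at least $|\zeta|/8\nu$, and (8) follows from (7). ∎

Almost surely some $\Omega_K$ occurs. On this event $\mathcal A(z)$ is invertible for $z\in\Sigma$, and it depends continuously on $(X,Y)$. The resolvents of $\hat H_{K'}$ therefore converge in norm, in probability, to
$$G(z)=e^{iX}\mathcal A(z)^{-1}e^{iX}.$$
This injective family is the resolvent of an operator $\hat H_D$, which is determined by $V$ in any neighborhood of $\bar D$. The same construction applies to open subsets of $D$, and we extend the resulting operators by zero.

The kernel of $G$ is symmetric. For every $z$, $\mathcal A(z)$ is Fredholm of index zero, and it fails to be invertible exactly at the eigenvalues. The embedding $H^1_0(D)\subset L^2$ has Schatten 4-norm at most $CL^{1/2}$, so
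$$\|G(z)\|_2\le CL\,\|\mathcal A(z)^{-1}\|_{-\to+}.\tag{10}$$
By (8), $\hat H_D$ is sectorial, and $e^{-t\hat H_D}$ is the contour integral of $e^{-tz}G(z)/2\pi i$ over $\partial\Sigma$.

Only the principal part of $\mathcal A$ fails to commute with multiplication. Thus $[\mathcal A,\chi]$ has form norm at most $2\sup|\nabla\chi|$. Likewise, $e^\theta\mathcal Ae^{-\theta}-\mathcal A$ has form norm at most $3\sup|\nabla\theta|$ when $|\nabla\theta|\le1$. These facts make the propagator local. Write $\|\Theta\|_*=(\mathbb E\|\Theta\|_2^4)^{1/4}$, and let $C_t$ denote any bound of the form $Ct^{-1}e^{Ct^2}$.

**Lemma 2.** *Let $\gamma=1$, let $D'\subset D$ be open, and put $T=e^{-t\hat H_D}$, $T'=e^{-t\hat H_{D'}}$. For $A,A'\subset D$,*
$$\|1_AT'1_{A'}\|_*\le C_tL^2e^{-c\,\mathrm{dist}(A,A')},\qquad\|(T-T')1_A\|_*\le C_tL^2e^{-c\,\mathrm{dist}(A,D\setminus D')}.$$

*Proof.* Work on $\Omega_K$ with $z\in\Sigma$. By (8), $e^\theta\mathcal A^{-1}e^{-\theta}$ has norm at most $8$ whenever $|\nabla\theta|\le1/24$. This is the Combes–Thomas argument [15], and it shows that $\mathcal A^{-1}$ decays exponentially off the diagonal, on $D$ and on $D'$.

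Let $\chi$ be a Lipschitz cutoff that vanishes within distance $1$ of $D\setminus D'$ and equals $1$ beyond distance $2$. Then
$$\chi\mathcal A_D^{-1}-\mathcal A_{D'}^{-1}\chi=\mathcal A_{D'}^{-1}[\mathcal A,\chi]\mathcal A_D^{-1}.$$
So the difference of the two inverses is exponentially small on sources far from $D\setminus D'$.

Use the embedding as in (10) and integrate over $\partial\Sigma$. Both Hilbert–Schmidt norms are then at most $CLt^{-1}(CK)^{1+t}e^{-c\,\mathrm{dist}}$. As in Nelson's stability argument [16], we let the cutoff depend on the realization, taking the least integer $K\ge K_0$ for which $\Omega_K$ occurs. By Lemma 1, $\mathbb EK^{4+4t}\le CL^2e^{Ct^2}$. ∎

Take a unit cube $a\subset D$ and $1\le R\le L$. Let $D_R\subset D$ be the cube of side $R$ whose center is nearest to that of $a$. Applying Lemma 2 along $D_R\subset D_{2R}\subset\dots\subset D$ gives
$$\|(e^{-t\hat H_D}-e^{-t\hat H_{D_R}})1_a\|_*\le C_te^{-cR}.$$
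By translation invariance, the limit $S(t)$ exists. We also obtain
$$\|e^{-t\hat H_D}1_a\|_*\le C_t,\qquad L^{-d}\,\mathbb E\|e^{-t\hat H_D}\|_2^2\le C\,\mathbb E\|e^{-t\hat H_{D_R}}\|_2^2+C_t^2e^{-cR}.\tag{11}$$

We now approach the edge. Parametrize it by a large number $\Lambda$, setting
$$x_\Lambda=\Lambda^{-2/3}\quad(d=1),\qquad x_\Lambda=1-\tfrac1{2\pi}\ln\Lambda\quad(d=2),$$
so that $J(x_\Lambda)=J(1)\Lambda^d$. The function $J$ will always be (2) with $\gamma=1$. For $d=1$, measure lengths in units of $\Lambda^{1/3}$. For $d=2$, add $\frac1{2\pi}\ln\Lambda$ to the operator. In these *edge units*, $x_\Lambda$ becomes $1$ and the noise has strength $\gamma=\Lambda^{2-d}$. Fix
$$\lambda=\ln\Lambda,\qquad K=\Lambda^{70}.$$
The counterterm $c_K$ is replaced by $b=0$ for $d=1$, and by $b=\frac1{2\pi}\ln(\kappa K/\Lambda)$ for $d=2$. In both cases $0\le b\le C\lambda$, and
$$\gamma\int_k\frac{\tilde\varrho(k/K)^2}{k^2+2s\Lambda^2}=b+F'(s)+O(K^{-1/2}),\qquad\Lambda^{-1}\le s\le\Lambda.\tag{12}$$

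A *block* is a cube $Q$ of side $\ell\in[\Lambda^{-0.9},2\Lambda^{-0.9}]$. We write $v=\Lambda^d|Q|$, and $Q^-$ for the set of points of $Q$ farther than $1/K$ from its boundary. The restrictions of $V_K$ to the sets $Q^-$ of disjoint blocks are independent.

Call a cube $B$ *regular* if $\|\phi\|_+\le\lambda^2\|(\hat H_K-z)\phi\|_-$ for all $\phi\in H^1_0(B)$ and all $z$ with $\mathrm{Re}\,z\le1$ and $|z|\le\Lambda^{3/2}$. The next lemma takes the place of the min-max principle.

**Lemma 3.** *In edge units, a cube $B$ of side between $1$ and $\lambda^4$ fails to be regular with probability at most $e^{-(J(1)-o(1))\Lambda^d}$, uniformly in $B$.*

*Proof.* Suppose regularity fails for some $z$ and some $\phi$ with $\|\phi\|=1$. Put $f=(\hat H_K-z)\phi$. Since $\mathrm{Re}\langle\phi,f\rangle=\|\nabla\phi\|^2-b-\mathrm{Re}\,z$, we have
$$\|\phi\|_+^2+|\mathrm{Re}\,z|\le C\lambda,\qquad\|f\|_-\le C\lambda^{-3/2},\qquad\|\nabla\phi\|^2\le b+1+o(1).\tag{13}$$

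Tile $B$ by equal blocks. Call $Q$ *bad* if
$$\Big|\int_{Q^-}V_Kgg'\Big|>\Lambda^{-0.1}\|\nabla g\|\,\|\nabla g'\|$$
for some $g\in H^1_0(Q^-)$ and some $g'\in H^1(Q^-)$ of mean zero, and *good* otherwise. Rescaling $Q^-$ to a unit cube turns the strength of the noise into $O(\gamma\ell^{4-d})=O(\Lambda^{-1.7})$. By (9), a block is bad with probability at most $e^{-c\Lambda^{1.5}}$.

Let $y$ be the integer nearest to $\mathrm{Im}\,z$, and define
$$Z_Q=\langle V_K-y,(-\Delta_{Q^-})^{-1}(V_K-y)\rangle,$$
with Dirichlet conditions on $Q^-$. Write $\phi=h+\sum_Q\phi_Q$, where $\phi_Q\in H^1_0(Q^-)$ and $h$ is harmonic in every $Q^-$. Then $\|\nabla\phi\|^2=\|\nabla h\|^2+\sum_Q\|\nabla\phi_Q\|^2$. If $a_Q$ is the mean of $\phi$ on $Q^-$, the equation for $\phi$ there reads
$$ia_Q(V_K-y)=\Delta\phi_Q+f-i(V_K-y)(\phi-a_Q)+(b+z-iy)\phi.$$
Test it against $g\in H^1_0(Q^-)$ with $\|\nabla g\|=1$. On a good block, Poincaré's inequality and $|y|\ell^2\le C\Lambda^{-0.3}$ bound the last two terms by $C\Lambda^{-0.1}\|\phi\|_{H^1(Q)}$. Optimizing over $g$ and summing squares, we obtain
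$$\Big(\sum_{Q\text{ good}}|a_Q|^2Z_Q\Big)^{1/2}\le\Big(\sum_Q\|\nabla\phi_Q\|^2\Big)^{1/2}+C\lambda^{-3/2}.$$

Define a real potential $U$, equal to $U_Q=\min(Z_Q/|Q|,\lambda^{10})$ on good blocks and to $0$ on bad ones. Both $h$ and $\sum_Qa_Q1_Q$ are within $C\ell\sqrt\lambda$ of $\phi$ in $L^2$. Hence (13) gives
$$\|\nabla h\|^2+\int(U-b)|h|^2\le1+o(1).$$

Replace $h$ by $|h|$ and project onto the Dirichlet modes of $B$ with eigenvalue at most $\lambda^{30}$. The projection changes $|h|$ by $O(\lambda^{-14})$ in $L^2$, and neither step increases the gradient norm. Normalize, and pass to the nearest point $\psi$ of a fixed $\lambda^{-40}$-net in the unit sphere of this space. Then
$$\|\nabla\psi\|^2+\int(U-b)\psi^2\le1+o(1).\tag{14}$$
The space has dimension at most $\lambda^C$. So $|\psi|\le\lambda^C$, and there are at most $e^{\lambda^C}$ pairs $(\psi,y)$. It suffices to bound the probability of (14) for one fixed pair.

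For fixed $y$ the variables $U_Q$ are independent. We claim that for $0\le s\le\lambda^C$,
$$\mathbb E\,e^{-vs(U_Q-b)}\le e^{-v(F(s)-C\lambda^{-10})}.\tag{15}$$
Since $v\ge\Lambda^{0.1}$, we may treat the three possible values of $U_Q$ separately. The bad event contributes at most $\exp(\lambda^C\Lambda^{0.2}-c\Lambda^{1.5})$, which is negligible. The value $\lambda^{10}$ is covered by the inequality
$$F(s)-s(\lambda^{10}-b)\le I(\lambda^{10}-b)\le C\lambda^{-10}.$$

For the value $Z_Q/|Q|$, put $s_0=\Lambda^{-0.04}$, $\mu^2=2s_0\Lambda^2$ and $\Gamma=(-\Delta_{Q^-}+\mu^2)^{-1}$. Let $P$ be convolution by $\varrho_K*\varrho_K$, restricted to $Q^-$, so that $0\le P\le1$. We have $Z_Q\ge\|\Gamma^{1/2}(V_K-y)\|^2$. A nonzero mean only decreases the Laplace transform of a squared Gaussian. Therefore
$$\mathbb E\,e^{-\Lambda^dsZ_Q}\le\det(1+\mathsf M)^{-1/2},\qquad\mathsf M=2s\Lambda^2\,\Gamma^{1/2}P\Gamma^{1/2}.$$
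Write $\ln\det(1+\mathsf M)=\mathrm{tr}\,\mathsf M-\mathrm{tr}\,\varphi(\mathsf M)$, where $\varphi(w)=w-\ln(1+w)$ is increasing.

By the maximum principle, $\Gamma(r,r')$ falls short of the free Green function by at most the value of the latter at distance $\mathrm{dist}(r,\partial Q^-)$. Integrated over $r\in Q^-$, this value gives $O(\ell^{d-1}\mu^{d-3})$. Since $\gamma\ell^{-1}\mu^{d-3}\le\Lambda^{-c}$, Eq. (12) yields
$$\tfrac12\mathrm{tr}\,\mathsf M\ge vs\,[\,b+F'(s_0)-\Lambda^{-c}\,].$$
Next, use $\mathsf M\le2s\Lambda^2\Gamma$ and bound the sum over Dirichlet modes by the corresponding integral:
$$\tfrac12\mathrm{tr}\,\varphi(\mathsf M)\le\frac{|Q|}2\int_k\varphi\Big(\frac{2s\Lambda^2}{k^2+\mu^2}\Big)=v\,[\,sF'(s_0)+F(s_0)-F(s+s_0)\,].$$
The equality is checked by differentiating in $s$. As $F(s+s_0)-F(s_0)\ge F(s)-\Lambda^{-c}$, the claim (15) follows.

Finally, apply the exponential Chebyshev inequality to (14) with parameter $\tau\Lambda^d$. Use (15) with $s=s_Q$, the mean of $\tau\psi^2$ on $Q$. By concavity, $\sum_Q|Q|F(s_Q)\ge\int F(\tau\psi^2)$, and the total error $C|B|\lambda^{-10}$ tends to zero. Inequality (3) finishes the proof. ∎

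To pass to larger regions, let $D$ have side between $1$ and $\Lambda^{12}$ in edge units. Choose a partition of unity $\sum_j\chi_j^2=1$ with bounded overlap and $|\nabla\chi_j|\le C\lambda^{-4}$, such that $\chi_j$ maps $H^1_0(D)$ into $H^1_0(B_j)$ for a cube $B_j\subset D$ of side $\lambda^4$. If $D$ is smaller than this, use $D$ alone. By Lemma 1, $\Omega_K$ fails with probability at most $e^{-c\Lambda^{d+0.8}}$. On $\Omega_K$ we have
$$\|\phi\|_+\le C\lambda^2\|\mathcal A(z)\phi\|_-,\qquad\mathrm{Re}\,z\le1,\tag{16}$$
provided that every $B_j$ meeting the support of $\phi$ is regular. For $z\in\Sigma$ this follows from (8). Otherwise $|z|\le C\lambda\nu\le\Lambda^{3/2}$, and regularity together with (7) gives
$$\|\phi\|_+^2\le C\lambda^4\sum_j\|\mathcal A\chi_j\phi\|_{H^{-1}(B_j)}^2\le C\lambda^4\big(\|\mathcal A\phi\|_-^2+\lambda^{-8}\|\phi\|_+^2\big).$$
The last term is absorbed on the left.

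The upper bounds in the theorem now follow. When all the $B_j$ are regular, we can move the contour to the boundary of $\Sigma\cup\{\mathrm{Re}\,z\le1\}$ and use (10). In the original units, for $t\ge1$ and a cube $D_R$ of side $1\le R\le\Lambda^{12}$, this gives
$$\mathbb P\big(\|e^{-t\hat H_{D_R}}\|_2>\Lambda^Ce^{-tx_\Lambda}\big)\le e^{-(1-o(1))J(x_\Lambda)}.\tag{17}$$
If $d=1$ and the side is below $1$ in edge units, (17) follows instead from the Feynman–Kac bound $\|e^{-t\hat H}\|_2\le\|e^{t\Delta}\|_2$. That bound also shows that $\mathrm{Re}\,\epsilon_j>0$ when $d=1$.

Let $\Phi(t)=\sup_x[-2tx-J(x)]$. This is exactly the leading expression in part (b). Put $\sigma(t)=t^{3/5}$ for $d=1$ and $\sigma(t)=t$ for $d=2$. Take $R=t^3$, and sort the realizations by the least integer $\Lambda\ge\Lambda_0=\lceil t^{1/4}\rceil$ for which the event in (17) does not occur. For every $\delta>0$ and large $t$,
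$$\mathbb E\|e^{-t\hat H_{D_R}}\|_2^2\le\Lambda_0^Ce^{-2tx_{\Lambda_0}}+\sup_xe^{-2tx-(1-\delta)J(x)}.$$
The first term is negligible, and the second is $e^{\Phi(t)+O(\delta\sigma(t))}$. By (11),
$$L^{-d}\,\mathbb E\|e^{-t\hat H_D}\|_2^2\le e^{\Phi(t)+o(\sigma(t))},\qquad L\ge t^3.\tag{18}$$

Introduce the mean
$$\mathcal R_L(x)=L^{-d}\,\mathbb E\sum_j(x-\mathrm{Re}\,\epsilon_j)_+.$$
Weyl's inequality [17] states that $\sum_je^{-2t\,\mathrm{Re}\,\epsilon_j}\le\|e^{-t\hat H_D}\|_2^2$. Hence for $t\ge1$,
$$\max\big(\mathcal R_L(x),\;L^{-d}\,\mathbb E\,\#\{\mathrm{Re}\,\epsilon_j\le x\}\big)\le e^{2tx}L^{-d}\,\mathbb E\|e^{-t\hat H_D}\|_2^2.\tag{19}$$
For $2t=-J'(x)$ we have $\sigma(t)\asymp J(x)$. With this choice and $L\ge t^3$, the right side is at most $e^{-(1-o(1))J(x)}$.

We turn to the construction of the wells. We use the entropy inequality [18]: if $\mathbb P'$ has relative entropy $\mathcal S$ with respect to $\mathbb P$, then every event $\mathcal O$ satisfies
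$$\mathbb P'(\mathcal O)\ln\frac1{\mathbb P(\mathcal O)}\le\mathcal S+\ln2.\tag{20}$$

**Lemma 4.** *Fix $0<E<1$. In edge units, let $D$ be the centered cube of side $\Lambda^4$. With probability at least $e^{-(J(E)+o(1))\Lambda^d}$, the operator $\hat H_D$ has an eigenvalue of real part at most $(1+E)/2$ with a normalized eigenfunction whose $L^2$ norm on $|r|>\Lambda^4/4$ is at most $e^{-\Lambda^3}$.*

*Proof.* Put $u=\min(u_E,\bar u)$, where $I(\bar u)=\lambda^{-13}$. Then $|u|+|\nabla u|\le\lambda^C$. Let $D_0$ be the centered cube of side $\lambda^6$. Tile it by equal blocks and extend the tiling to $3D_0$. For a block $Q$ with center $r_Q$, define $s$ by $F'(s)=u(r_Q)$ and put $m^2=2s\Lambda^2$. Note that $\lambda^{-C}\le s\le C$.

On $Q$, expand $V=\sqrt\gamma\sum_k\xi_ke_k$ in normalized Neumann modes, with $k\in(\pi/\ell)\mathbb N_0^d$. Define $\mathbb P'$ by giving $\xi_k$ the variance $k^2/(k^2+m^2)$ for $k\ne0$, and $\xi_0$ the variance $1/K$. The noise outside $3D_0$ is unchanged. The entropy of one block is
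$$O(\lambda)+\frac12\sum_{k\ne0}\Big[\ln\Big(1+\frac{m^2}{k^2}\Big)-\frac{m^2}{k^2+m^2}\Big]\le v\,[\,I(u(r_Q))+\Lambda^{-c}\,].$$
Here we compared the decreasing summand with its integral. For $d=2$, the modes on the axes add $O(m\ell)$.

The total entropy is thus at most $(J(E)+o(1))\Lambda^d$. The blocks meeting $|r|>\lambda^4$ contribute only $o(\Lambda^d)$. Apply (20) to $\Omega_K^c$, and apply it together with Lemma 3 to the noise in $|r|>\lambda^4$. It follows that with $\mathbb P'$-probability $1-o(1)$, $\Omega_K$ occurs and every $B_j$ meeting $|r|\ge3\lambda^4$ is regular.

We next find the effective operator in $D_0$. On each block define
$$\mathbf j=-\sqrt\gamma\sum_{k\ne0}\xi_k\frac{\nabla e_k}{k^2},\qquad X_Q=-\sqrt\gamma\sum_{k\ne0}\tilde\varrho(k/K)\,\xi_k\frac{e_k}{k^2}.$$
The normal component of $\mathbf j$ vanishes on the faces of the blocks. Hence $V_K=\nabla\cdot\mathbf j_K+V^0$ on $D_0$, where $\mathbf j_K=\mathbf j*\varrho_K$ and the zero modes give $\mathbb E'|V^0|^2\le\gamma/(K|Q|)$. Moreover $\mathbf j_K=\nabla X_Q$ on $Q^-$.

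Summing over modes gives, at every point,
$$\mathbb E'|\nabla X_Q|^2+\mathbb E'|\mathbf j_K|^2\le\lambda^C,\qquad\mathbb E'X_Q^2\le\lambda^C\ell/\Lambda.$$
For $\mathbf j_K$, use $|\nabla e_k|^2\le Ck^2/|Q|$ when $|k|\le K$, and Bessel's inequality for the orthonormal fields $\nabla e_k/|k|$ when $|k|>K$. The block average of $|\nabla X_Q|^2$ is
$$\gamma|Q|^{-1}\sum_{k\neq0}\tilde\varrho(k/K)^2\xi_k^2/k^2.$$
Its variance is at most $\lambda^C/v$. Its mean is a Riemann sum for (12), and equals $b+u(r_Q)+O(\lambda^C/\Lambda\ell)$.

Take cutoffs $\chi_Q\in C_c^\infty(Q^-)$ equal to $1$ outside a boundary layer of width $\ell\Lambda^{-0.02}$, and put $\Xi=\sum_Q\chi_QX_Q$. By these Gaussian moment bounds and Markov's inequality, the following hold on $D_0$ with $\mathbb P'$-probability $1-o(1)$:

- $\|V^0\|\le\Lambda^{-c}$ and $\|\nabla\Xi\|_{L^4}\le\lambda^C$.
- In $L^4$, $\nabla\Xi$ is within $\Lambda^{-c}$ of both $\mathbf j_K$ and $\sum_Q1_Q\nabla X_Q$.
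- The function $w=|\nabla\Xi|^2-b-u$ satisfies $\|w\|\le\lambda^C$, and its block average has $L^2$ norm at most $\Lambda^{-c}$.

The fractional Poincaré inequality then gives $\|w\|_{H^{-1/4}}\le\Lambda^{-c}+\lambda^C\ell^{1/4}$. Morrey's inequality on each block gives $|\Xi|\le\lambda^C\ell^{1/2}$. Multiplication by $e^{\pm i\Xi}$ has norm at most $\lambda^C$ on $H^1_0(D_0)$. So (5), (6) and (7) imply that, in form norm on $D_0$ and for $|z|\le2$,
$$e^{i\Xi}\mathcal A(z)e^{i\Xi}=-\Delta+u-z+O(\Lambda^{-c}).\tag{21}$$

By min-max and monotone convergence, the two lowest Dirichlet eigenvalues of $-\Delta+u$ on $D_0$ tend to those of $-\Delta+u_E$. The ground state $\psi_0$ decays exponentially, uniformly in $\Lambda$, because $u\ge2$ outside a fixed ball. Fix a circle about $E$ whose radius is smaller than $(1-E)/2$ and than half the limiting gap. For $z$ on this circle and $\phi\in H^1_0(D_0)$, (21) gives
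$$\|\phi\|_+\le\lambda^C\|\mathcal A(z)\phi\|_-.\tag{22}$$

It remains to join the well to its surroundings. Let $\phi\in H^1_0(D)$ and $R\ge\lambda^5$. Let $\eta$ rise from $0$ at $|r|=3\lambda^4$ to $1$ at $|r|=4\lambda^4$, and put $\theta=\lambda^{-3}(\min(|r|,R)-4\lambda^4)_+$. Apply (16) to $e^\theta\eta\phi$. The $O(\lambda^{-3})$ error caused by the weight is absorbed, and $\theta=0$ on the support of $\nabla\eta$. For $\mathrm{Re}\,z\le1$ we obtain
$$\|\phi\|_{H^1(|r|>R)}\le C\lambda^2\big(\|\mathcal A(z)\phi\|_-+e^{-R/2\lambda^3}\|\phi\|_+\big).\tag{23}$$
Let $\chi$ equal $1$ on $|r|\le\lambda^5$ and vanish on $|r|\ge2\lambda^5$. Combine (22) for $\chi\phi$ with (23) for $R=\lambda^5$. This shows that (22) holds on the circle for every $\phi\in H^1_0(D)$.

If the circle enclosed no eigenvalue, the maximum principle would extend the bound $\|\mathcal A(z)^{-1}\|_{-\to+}\le\lambda^C$ to its interior. But at the ground state energy of $-\Delta+u$, Eq. (21) gives $\|\mathcal A(z)e^{i\Xi}\chi\psi_0\|_-\le\Lambda^{-c}$. This is a contradiction.

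So $\mathcal A(z)\phi=0$ for some enclosed $z$ and some $\phi$ with $\|\phi\|=1$. As in (13), $\|\phi\|_+^2\le C\lambda$. Then (23) with $R=\Lambda^4/4$ gives the decay of the eigenfunction $e^{iX}\phi$. The event in the lemma thus has $\mathbb P'$-probability $1-o(1)$, and (20) gives the stated bound on its $\mathbb P$-probability. ∎

In a larger sample these eigenfunctions are only very accurate quasimodes. To convert them into eigenvalues we need a polynomial bound on the resolvent at typical points. The use of analyticity in the disorder for such bounds is due to Bourgain and others [19]. Here we combine it with the symmetry of the kernel, which makes the second variation of the log-determinant equal to $G(r,r')^2$. We return to the original units, with $\gamma=1$ and $K$ a free parameter.

**Lemma 5.** *Fix $t\ge1$ and $x_0$. Let $D$ have side $L\ge1$, let $x\le x_0$, and put $T=e^{-t(\hat H_D-x)}$. Let $\vartheta$ be uniform on $[0,2\pi]$ and independent of $V$. There is $K_1=K_1(t,x_0)$ such that for all $K\ge\max(L,K_1)$,*
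$$\mathbb P\big(\|(1-e^{i\vartheta}T)^{-1}\|>K^{120}\big)\le1/K.$$

*Proof.* We use a standard consequence of Jensen's formula and the Borel–Carathéodory inequality. Suppose $f$ is analytic in the unit disc, with $|f|\le e^M$ and $|f(0)|\ge e^{-M}$ for some $M\ge1$. Then on $|s|\le1/4$,
$$f(s)=e^{g(s)}\prod_j(s-s_j),\qquad|g|+|g''|\le CM,\tag{24}$$
where the product has at most $CM$ factors and $|s_j|\le1/2$.

Let $z=x+iy$, $z_*=-c_K-1$ and $G_*=G(z_*)$. On $\Omega_K$ we have $\|G_*\|_2\le CK$. If $x\le z_*$ or $|y|>K$, then $z\in\Sigma$ and (8) controls $G(z)$. So assume $x>z_*$ and $|y|\le K$, which gives $|z-z_*|\le2K$.

For the indicator $W$ of a subset of $D$, consider the regularized determinant [17]
$$\mathcal D(s,z)=\det\nolimits_2\big(1+G_*(isW-z+z_*)\big).$$
It is entire, with $\mathcal D(0,z_*)=1$. Since $\ln|\det_2(1+\Theta)|\le\frac12\|\Theta\|_2^2$, we have $\ln|\mathcal D|\le CK^4$ for $|s|\le1$ and $|z-z_*|\le8K$. Also,
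$$\partial_s^2\ln\mathcal D=\mathrm{tr}\big[\big((\hat H_D+isW-z)^{-1}W\big)^2\big].$$

Put $M=K^{30}$. Applied in the variable $z$, (24) gives $\int_{-K}^K\big|\ln|\mathcal D(0,x+iy)|\big|\,dy\le CK^5$. Thus $|\mathcal D(0,z)|\ge e^{-M}$ outside a set of $y$ of measure $CK^{-25}$. For the remaining $y$, apply (24) in the variable $s$. Discard those $s\in[0,1/M]$ that lie within $M^{-3}$ of a zero, a fraction at most $C/M$. For all other $s\in[0,1/M]$, $|\partial_s^2\ln\mathcal D|\le CM^7$.

The laws of $V+sW$ and $V$ differ in total variation by at most $s\|W\|_{L^2}\le K/M$. Averaging over $s$, we find that $|\mathrm{tr}(G(z)W)^2|\le CM^7$ outside a set of pairs $(V,y)$ of $\mathbb P\otimes dy$ measure $CK^{-25}$.

Divide $D$ into at most $CK^8$ equal cells $q$ of side comparable to $K^{-3}$. Let $W$ run over the indicators of one or two cells. By polarization and the symmetry of $G$, outside an exceptional set of measure $CK^{-9}$,
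$$\Big|\iint_{q\times q'}G(r,r')^2\Big|\le CM^7\quad\text{for all }q,q'.$$

Let $\Pi$ be averaging over the cells, and put $\bar G=\Pi G\Pi$. On each $q\times q'$, the kernel of $\bar G$ is constant and $G-\bar G$ has mean zero. Therefore
$$\|G\|_2^2\le\sum_{q,q'}\Big|\iint_{q\times q'}G^2\Big|+2\|G-\bar G\|_2^2.$$
On $\Omega_K$, $G_*f=e^{iX}\phi$ with $\|\phi\|_+\le4\|f\|$ and $X$ bounded in $C^{1/2}$. Hence $\|(1-\Pi)G_*\|\le CK^{-3/2}$. The identity $G=G_*+(z-z_*)G_*G$ and symmetry now give $\|G-\bar G\|_2\le CK+CK^{-1/2}\|G\|_2$. So on $\Omega_K$, outside the exceptional set, $\|G(z)\|\le K^{114}$.

To pass to $T$ we follow Prüss [20]. Put $z_j=x+i(\vartheta+2\pi j)/t$ for $j\in\mathbb Z$. With probability $1-O(K^{-9})$, $\Omega_K$ occurs and no $z_j$ is exceptional. Together with (8), this gives $\sum_j\|G(z_j)\|^2\le K^{230}$. If $f=(1-e^{i\vartheta}T)\psi$, then $\int_0^te^{-s(\hat H_D-z_j)}\psi\,ds=G(z_j)f$. By Parseval's identity,
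$$\int_0^t\|e^{-s(\hat H_D-x)}\psi\|^2ds\le K^{230}\|f\|^2.$$
Average the identity $T=e^{-(t-s)(\hat H_D-x)}e^{-s(\hat H_D-x)}$ over $0\le s\le t/2$. This gives
$$\|T\psi\|^2\le4K^{230}\|f\|^2\int_{t/2}^t\|e^{-s(\hat H_D-x)}\|^2ds.$$
By (11), the last integral is at most $K^4$ with probability $1-O(K^{-2})$. Since $\|\psi\|\le\|f\|+\|T\psi\|$, the lemma follows. ∎

As in Girko's approach to non-Hermitian spectra [21], we count eigenvalues through a log-determinant. For a trace class operator $T$ with eigenvalues $\tau_j$, Jensen's formula gives
$$\mathcal M(T):=\sum_j\ln^+|\tau_j|=\int_0^{2\pi}\ln|\det(1-e^{i\vartheta}T)|\,\frac{d\vartheta}{2\pi}.$$
Fix $n=2000$, $p=2/n$ and $T=e^{-n(\hat H_D-x)}$, so that $\mathcal M(T)=n\sum_j(x-\mathrm{Re}\,\epsilon_j)_+$. The singular values $s_j$ of any $\Theta$ satisfy
$$\ln|\det(1+\Theta)|\le\sum_j\ln(1+s_j)\le p^{-1}\|\Theta\|_p^p.$$
Apply this to $-e^{i\vartheta}(1-e^{i\vartheta}T)^{-1}\Theta$, and use the Cauchy–Schwarz inequality and Lemma 5. Since $120p<1/8$, we obtain, uniformly in $x\le x_0$,
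$$\mathbb E\,[\mathcal M(T+\Theta)-\mathcal M(T)]_+\le CL^{1/8}\big(\mathbb E\|\Theta\|_p^{2p}\big)^{1/2}.\tag{25}$$
The perturbation $\Theta$ may depend on $V$ in any way. We use (25) twice.

First we use it to take the thermodynamic limit. For $L^{1/2}\le L'\le L^{3/4}$, let $D'\subset D$ be a union of $\lfloor L/L'\rfloor^d$ disjoint open cubes of side $L'$. Put $T_1=e^{-\hat H_D}$, $T_1'=e^{-\hat H_{D'}}$ and $\Theta=e^{nx}(T_1'^{\,n}-T_1^n)$. For $1\le j\le n$, let $A_j$ be the set of points of $D$ within $jL^{1/4}$ of $D\setminus D'$. Each $A_j$ is covered by $CL^{d-1/4}$ unit cubes. Expand
$$T_1^n-T_1'^{\,n}=\sum_kT_1^k(T_1-T_1')T_1'^{\,n-1-k}.$$
In each term, insert $1_{A_j}+1_{D\setminus A_j}$ at the $j$th position on either side of the factor $T_1-T_1'$.

If a resulting product contains some $1_{D\setminus A_j}$, look at the innermost one. By Lemma 2 and symmetry, a factor adjacent to it has $\|\cdot\|_*\le Ce^{-cL^{1/4}}$, while the others are polynomially bounded. In the remaining products, (11) gives $\|\cdot\|_*^2\le CL^{d-1/4}$ for all $n$ factors. Hölder's inequality, for Schatten norms and then for expectations, gives
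$$\big(\mathbb E\|\Theta_1\cdots\Theta_n\|_p^{2p}\big)^{1/2}\le\prod_k\|\Theta_k\|_*^{2/n}.$$
Since $\|\cdot\|_p^p$ is subadditive, $(\mathbb E\|\Theta\|_p^{2p})^{1/2}\le CL^{d-1/4}$.

By (11) and (19), $\mathcal R_{L'}(x)\le C$. So (25) yields $\mathcal R_L\ge\mathcal R_{L'}-CL^{-1/8}$. Every exponent of at least $4/3$ is a product of exponents in $[4/3,2]$. Iterating therefore gives $\mathcal R_L\ge\mathcal R_{L'}-CL'^{\,-1/8}$ for all $L'\geq2$ and $L\ge L'^{\,4/3}$. Consequently $\mathcal R=\lim_L\mathcal R_L$ exists, and
$$\mathcal R(x)\ge\mathcal R_L(x)-CL^{-1/8},\qquad x\le x_0.\tag{26}$$
The functions $\mathcal R_L$ are convex, and their right derivatives are the mean counting functions. The convergence asserted in (a) follows, with $N$ the right derivative of $\mathcal R$.

Second we use (25) to count the wells. Let $x=x_\Lambda$ and $\ln L\asymp\Lambda^d$. Place in $D$ at least $cL^d\Lambda^{-10}$ translates $D_j$ of the cube of Lemma 4, at mutual distances of at least $1$. The event of Lemma 4 occurs independently in each. Let $\mathcal W$ be the number of cubes in which it occurs, and let $(\psi_j,\epsilon_j')$ be the corresponding eigenpairs. The $\psi_j$ are orthonormal, and $x-\mathrm{Re}\,\epsilon_j'\ge1/\Lambda$ for large $\Lambda$. Define
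$$\Theta=e^{nx}\sum_j\big(e^{-n\hat H_{D_j}}-e^{-n\hat H_D}\big)\psi_j\,\langle\psi_j,\cdot\rangle.$$
Then $(T+\Theta)\psi_j=e^{-n(\epsilon_j'-x)}\psi_j$, so that $\mathcal M(T+\Theta)\ge n\mathcal W/\Lambda$.

Up to an error $e^{-\Lambda^3}$, each $\psi_j$ is supported at distance at least $\Lambda^4/4$ from $D\setminus D_j$. Lemma 2 therefore gives $(\mathbb E\|\Theta\|_p^{2p})^{1/2}\le CL^3e^{-p\Lambda^3}$. By (25),
$$\mathbb E\Big[\mathcal W/\Lambda-\sum_j(x-\mathrm{Re}\,\epsilon_j)_+\Big]_+\le e^{-c\Lambda^3}.\tag{27}$$

We can now finish the proof of the theorem. Take $\ln L=16J(E)\Lambda^d$ in (26) and (27). Lemma 4 gives $\mathcal R(x_\Lambda)\ge e^{-(J(E)+o(1))\Lambda^d}$. Letting $E\uparrow1$ and recalling (19), we obtain
$$\ln\mathcal R(x)=-(1+o(1))J(x).$$

For (a), the upper bound is (19). For the lower bound, use $N(x)\ge\mathcal R(x)-\mathcal R(x-1)$. The subtracted term vanishes for $d=1$. It is negligible for $d=2$, because $J(x-1)=e^{4\pi}J(x)$.

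For (b), the upper bound is (18). By (19), $S(t)\ge e^{-2tx}\mathcal R(x)$, and choosing $x$ with $-J'(x)=2t$ gives the lower bound.

For (c), fix $\delta\in(0,1)$. If $J(x)=(1+\delta)d\ln L$, then (19) shows that $\mathbb P(x_{\min}\le x)\to0$. If instead $J(E)\Lambda^d=(1-\delta)d\ln L$, then independence gives $\mathcal W\ge1$ with probability tending to one. By (27), $x_{\min}<x_\Lambda$ with probability tending to one. Letting $\delta\downarrow0$ and $E\uparrow1$ completes the proof. ∎

In three dimensions the same physical reasoning gives $F(s)=-(2s)^{3/2}/12\pi$. It suggests $\ln N\asymp-|x|^{3/2}/\gamma^3$, with a constant fixed by the Gagliardo–Nirenberg inequality for $\int|\psi|^3$. We have not proved this. The counterterm then grows like a power of $K$, whereas Lemma 3 relies on its being at most logarithmic. Our results also concern only the density integrated over $y$, and they do not determine prefactors.

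In summary, the slowest states of the imaginary white-noise potential in one and two dimensions are accounted for, to leading logarithmic order, by regions in which the variance of the disorder is suppressed. Their cost is an entropy, and the optimal effective wells are the Pöschl–Teller and harmonic wells (4). The resulting tails (2) differ both from the Hermitian ones and from the lattice estimate, and they fix the mean-square relaxation at long times.

---

[1] P. P. Mitra and P. Le Doussal, Phys. Rev. B **44**, 12035 (1991).

[2] G. Matheron and G. de Marsily, Water Resour. Res. **16**, 901 (1980); P. Le Doussal, J. Stat. Phys. **69**, 917 (1992).

[3] S. F. Edwards, Proc. Phys. Soc. London **85**, 613 (1965).

[4] A. V. Izyumov and B. D. Simons, Europhys. Lett. **45**, 290 (1999).

[5] A. V. Izyumov and B. D. Simons, Phys. Rev. Lett. **83**, 4373 (1999).

[6] F. M. Marchetti and B. D. Simons, arXiv:cond-mat/0110467.

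[7] P. G. Silvestrov, arXiv:cond-mat/0008118.

[8] H. L. Frisch and S. P. Lloyd, Phys. Rev. **120**, 1175 (1960); K. Chouk and W. van Zuijlen, arXiv:1907.01352; T. Matsuda, arXiv:2011.09180.

[9] D. Wei, Sci. China Math. **64**, 507 (2021); L. Galeati and M. Gubinelli, arXiv:2107.12115; M. Romito and L. Roveri, arXiv:2510.27331. Wei's resolvent criterion, like $Z_Q$ above, measures the local oscillation of the potential in a weak norm.

[10] Y. Gu and G. Bal, Ann. Inst. H. Poincaré Probab. Statist. **52**, 261 (2016).

[11] E. A. Carlen and M. Loss, Int. Math. Res. Not. **1993**, 213. The one-dimensional case goes back to B. Sz.-Nagy (1941).

[12] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. (AMS, 2001), Theorem 8.14.

[13] M. Hairer and C. Labbé, Electron. Commun. Probab. **20**, no. 43 (2015).

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chaps. 3 and 11.

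[15] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[16] E. Nelson, in *Mathematical Theory of Elementary Particles* (MIT Press, 1966), p. 69.

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005).

[18] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems* (Springer, 1999), Appendix 1.

[19] See J. Bourgain, J. Stat. Phys. **134**, 969 (2009).

[20] J. Prüss, Trans. Amer. Math. Soc. **284**, 847 (1984).

[21] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985).
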